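# The price of planning with few samples in belief space

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider partially observable control with deterministic dynamics and Gaussian sensor noise, where the robot makes repeated trials from the same unknown $n$-dimensional state. Hypothesis-based planners avoid the roughly $n^2$-dimensional planning problem of Gaussian belief-space methods by planning for one hypothesis and $k\le n$ samples. We determine what this saving costs. For smooth observable systems and smooth compactly supported priors, a $k$-sample planner asymptotically reduces belief entropy as far in $m$ trials as the best feedback policy does in $km/n$ trials. No $k$-sample planner can guarantee more. For observable systems that are linear in the state, the same factor holds for every prior and every decision problem. Our main result is that this trade-off is optimal among all algorithms. For non-expansive switched linear systems of polynomial size with a Gaussian prior, $k$-sample planning approximates the optimal posterior precision within a factor $2n/k$ in time $n^{O(nk)}$. Under the randomized exponential time hypothesis, every algorithm with this guarantee needs time $n^{\Omega(nk)}$. In particular, a factor of two costs $n^{\Theta(n^2)}$.

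## 1 Introduction

A robot that cannot observe its state must plan to gather information. Optimal planning of this kind is PSPACE-hard in general [15], so practical methods plan trajectories of a simplified belief. Gaussian methods propagate a mean and a covariance [1, 8, 19]. This turns an $n$-dimensional planning problem into one with about $n^2$ dimensions. Platt, Kaelbling, Lozano-Perez and Tedrake [17, 18] proposed an alternative. Their robot tracks the belief with an accurate filter, but plans only to distinguish the most likely state from a few sampled states. The dimension of this problem is linear in $n$. They argued that two states suffice for convergence, and observed experimentally that additional samples help, with diminishing returns. This leaves a basic question open. Can the quadratic dimension really be avoided, or does the robot pay for the smaller planning problem during execution?

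Existing results do not settle this. Convergence and completeness theorems [3, 18] do not give the loss as a function of the number of samples. Approximation algorithms for active testing and informative path planning [10, 20] work with an explicit list of all hypotheses. Particle approximations of POMDPs [14] give sufficient particle counts for small additive error. Hardness results for sensor selection [23] and for products of matrices [21] rule out polynomial time, but do not separate planning in dimension $n$ from planning in dimension $n^2$.

We answer the question for repeated trials with deterministic dynamics and Gaussian sensor noise. Planning with $k\le n$ samples in addition to the hypothesis has worst-case efficiency exactly $k/n$. The guarantee is asymptotic, concerns belief entropy, and holds for smooth observable nonlinear systems against all feedback policies (Theorems 1 and 2). Drawing the samples from the belief, as in [17], guarantees at least one fifth of this. For systems linear in the state, the factor $n/k$ suffices to simulate any policy exactly (Theorem 3). Finally, assuming the randomized exponential time hypothesis, no algorithm of any kind has a better trade-off, up to the constant in the exponent of its running time (Theorem 4). Under that hypothesis, the quadratic blow-up of Gaussian belief-space planning is unavoidable for constant-factor guarantees.

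Several of our tools are classical. The determinant potential comes from Wynn's algorithm for optimal design [22] and its adaptive versions [9]; see [2] for its use with an optimization oracle. The entropy asymptotics follow the ideas of [4, 7], and one of our sampling rules uses the sigma points of [12]. The simulation uses the comparison of linear Gaussian experiments [11] and Gaussian data splitting [13]. What is new is the dependence on $k$ and the matching lower bounds.

Section 2 defines the problem and Section 3 describes the algorithm. Section 4 determines its efficiency, Section 5 treats arbitrary priors and tasks, and Section 6 proves the computational bounds.

## 2 Problem Statement

A *trial* starts in an unknown state $x_0=x\in\mathbb R^n$ and lasts $T$ steps:
$$x_t=f_t(x_{t-1},u_t),\qquad z_t=h_t(x_t)+v_t .$$
Actions lie in a compact metric space, and the $v_t$ are independent standard Gaussian vectors. Every trial starts from the same $x$. An example is a robot of known configuration that inspects a static scene and returns home after each trial.

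A *plan* is a sequence $u=(u_1,\dots,u_T)$. Let $\mu(x,u)$ be the stacked vector of noise-free observations along it. Its Jacobian and Fisher information are
$$J(x,u)=\partial\mu(x,u)/\partial x,\qquad F(x,u)=J(x,u)^\top J(x,u).$$
A *policy* may randomize and may choose each action using all earlier observations, including those of the current trial.

Section 4 uses three assumptions.

- **(A1)** The prior has a density $p$. The function $\sqrt p$ is $C^1$ and is supported in the interior of a closed ball $X$.
- **(A2)** The function $\mu$ and its first three derivatives in $x$ are continuous in $(x,u)$.
- **(A3)** There is $c_0>0$ with $\max_u|\mu(x,u)-\mu(y,u)|\ge c_0|x-y|$ for all $x,y\in X$.

The prior may be multimodal. Assumption (A3) is observability, and the distinguishing plan may depend on the pair of states.

Let $b_m$ be the belief about $x$ after $m$ trials. Write $\mathcal H_m(\pi)$ for its expected differential entropy under policy $\pi$, and $\mathcal H_m^*$ for the infimum over policies. The *efficiency* of a sequence of policies $\pi_m$ is
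$$\liminf_{m\to\infty}\ \exp\!\Big(\tfrac2n\big(\mathcal H^*_m-\mathcal H_m(\pi_m)\big)\Big).$$
We will show that $\mathcal H_m^*=-\frac n2\log m+\text{const}+o(1)$. Efficiency $\kappa$ therefore means that $m$ trials are worth $\kappa m$ optimal trials.

In Sections 4 and 5 and the appendix, $c$ and $C$ are positive constants that may depend on the system, the prior and $k$, but not on $m$ or the policy. The norm $\|\cdot\|$ is the operator norm.

## 3 Algorithm

### 3.1 Creating plans

Fix a strictly increasing $C^2$ function $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$.

**Problem 1.** Given a hypothesis $x^0$ and samples $x^1,\dots,x^k$, find a plan that maximizes
$$\sum_{i=1}^k\varphi\big(|\mu(x^i,u)-\mu(x^0,u)|^2\big).$$

This is a deterministic optimal control problem for $k+1$ copies of the system. The choice $\varphi(s)=2(1-e^{-s/2})$ gives the cost of [17], without its neighborhood covariance, action penalty and goal constraint. The sample count in [17] includes the hypothesis, so its two-sample planner is our case $k=1$. Except in Section 6, we assume that Problem 1 is solved exactly, with ties broken measurably.

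Our limitation result covers a wider class. The *separation* of states $y,y'$ under $u$ is $|\mu(y,u)-\mu(y',u)|$. A plan is *undominated* for $k+1$ states, not all equal, if no other plan strictly increases the separation of every pair of distinct states among them. A *$k$-sample planner* is a policy that, in each trial, executes a plan undominated for some $k+1$ states. It may choose these states in any way. Solutions of Problem 1 are undominated.

### 3.2 Re-planning

The algorithm spends a vanishing fraction of its trials on a fixed list of *pilot plans*, constructed in Lemma 1. After that it re-plans from the current belief.

A *window* is one of the $n$ sets of $k\le n$ cyclically consecutive indices in $\{1,\dots,n\}$. Let $\Sigma_t$ be the covariance of $b_t$. We analyze two sampling rules.

- **(P)** Draw $x^1,\dots,x^k$ independently from $b_t$.
- **(O)** Choose a window uniformly at random. Use the samples $x^0+\Sigma_t^{1/2}e_j$ for $j$ in the window, projected onto $X$ if necessary.

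> **Algorithm 1.** Input: the prior, a budget of $m$ trials, $k$, and a sampling rule.
> 1. For the first $m_0=\lceil m^{4/5}\rceil$ trials, cycle through the pilot plans.
> 2. For $t=m_0,\dots,m-1$:
>    - set $x^0$ to a maximizer of the belief density $b_t$;
>    - choose $x^1,\dots,x^k$ by the sampling rule;
>    - solve Problem 1, execute the plan, and update the belief by Bayes' rule.

### 3.3 Illustration

The following system shows what a few samples cannot detect. Let $k<n$, $T=1$ and $0<\lambda<1$. For each $k$-dimensional subspace $V$, there is an action $u_V$ that observes the orthogonal projection of $x$ onto $V$. One further action $u_*$ observes $\sqrt\lambda\,x$. The robot can thus look sharply in $k$ directions, or slightly less sharply in all $n$.

The differences among any $k+1$ states lie in some $V$. The action $u_V$ preserves all their distances, whereas $u_*$ shrinks them. A $k$-sample planner therefore never uses $u_*$, even when it is by far the most informative action.

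## 4 Analysis

We first show that finitely many two-state problems are enough to see the whole state space.

**Lemma 1.** *There are plans $w^1,\dots,w^q$, each solving Problem 1 for a pair of states, such that for all $x,y\in X$,*
$$\sum_j|\mu(x,w^j)-\mu(y,w^j)|^2\ge c|x-y|^2,\qquad \sum_jF(x,w^j)\succeq cI .$$

*Proof.* For $x\ne y$, put $v=(y-x)/|y-x|$. Then
$$\frac{|\mu(y,u)-\mu(x,u)|}{|y-x|}=\Big|\int_0^1J(x+s(y-x),u)\,v\,ds\Big|.$$
The right side is Lipschitz in $(x,y,v)$, uniformly in $u$. Cover the bounded set of such triples by finitely many small balls centered in the set. For each center, solve Problem 1 with hypothesis $x$ and all samples equal to $y$. By (A3), the quotient for this plan is at least $c_0$ at the center, and hence at least $c_0/2$ on the ball. This gives the first inequality. Letting $y\to x$ gives the second. ∎

The next lemma is the source of the factor $k/n$.

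**Lemma 2.** *Let $\mathcal A$ be a compact set of positive semidefinite matrices, and let $A^*\in\mathcal A$ have the largest trace $a$. Let $W=\sum_{i=1}^k\xi_i\xi_i^\top\neq0$. If $\hat A\in\mathcal A$ maximizes $\operatorname{tr}(AW)$ up to an additive error $\eta\|W\|$, then*
$$\operatorname{tr}\hat A\ \ge\ \operatorname{tr}(A^*W)/\|W\|-\eta .$$
*The first term has mean $ak/n$ if the $\xi_i$ are the coordinate vectors of a uniformly random window. It has mean at least $ak/((\sqrt n+\sqrt k)^2+1)$ if they are independent standard Gaussian vectors.*

*Proof.* We have $\|W\|\operatorname{tr}\hat A\ge\operatorname{tr}(\hat AW)\ge\operatorname{tr}(A^*W)-\eta\|W\|$. For windows, $\|W\|=1$ and $\mathbb EW=(k/n)I$.

In the Gaussian case, rotation invariance gives $\mathbb E[W/\|W\|]=\gamma I$, where $\gamma=\mathbb E[\operatorname{tr}W/\|W\|]/n$. Since $\operatorname{tr}W$ is independent of $W/\operatorname{tr}W$, Jensen's inequality gives
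$$\mathbb E\|W\|=nk\,\mathbb E[\|W\|/\operatorname{tr}W]\ge k/\gamma .$$
The norm of a standard Gaussian $n\times k$ matrix has mean at most $\sqrt n+\sqrt k$ [5], and variance at most one by the Gaussian Poincaré inequality. Hence $\mathbb E\|W\|\le(\sqrt n+\sqrt k)^2+1$. ∎

We next bound what any policy can achieve. Let $\mathcal M(x)$ be the convex hull of the matrices $F(x,u)$, and define
$$D(x)=\max_{M\in\mathcal M(x)}(\det M)^{1/n},\qquad \mathcal H_m^\circ=\frac n2\,\mathbb E\log\frac{2\pi e}{mD(x)} .$$
By (A2) and Lemma 1, $c\le D\le C$ on $X$.

**Lemma 3.** *Every policy satisfies $\mathcal H_m(\pi)\ge\mathcal H^\circ_m-Cm^{-1/3}$.*

*Proof.* By Lemma 1, each $\mathcal M(x)$ contains a matrix that dominates $cI$. Convexity then gives
$$\det(M+\varepsilon I)^{1/n}\le(1+C\varepsilon)D(x)\qquad(M\in\mathcal M(x),\ \varepsilon\ge0).\tag{1}$$
Since $F$ is Lipschitz in $x$, it follows that $\log D$ is Lipschitz on $X$.

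Reveal an extra observation $y=x+\sigma\xi$, where $\xi$ is standard Gaussian and $\sigma=m^{-1/3}$. This cannot increase the expected entropy. Let $\tilde b$ be the resulting posterior, and put $\mathcal J=\int\nabla\log\tilde b\,(\nabla\log\tilde b)^\top\tilde b$. Stam's inequality [6], after a linear change of variables, states that the entropy of $\tilde b$ is at least
$$\tfrac n2\log(2\pi e)-\tfrac12\log\det\mathcal J .$$
It applies because $\sqrt{\tilde b}$ is $C^1$ with compact support.

Let $u^s$ and $v^s$ be the actions and the noise of trial $s$. At the true state,
$$\nabla\log\tilde b(x)=\zeta+\sum_{s\le m}J(x,u^s)^\top v^s,\qquad \zeta=\nabla\log p(x)+(y-x)/\sigma^2 .$$
The rows of $J$ belonging to a step are determined before the noise of that step is drawn. Given $(x,y)$, the sum is therefore a sum of martingale differences. Since $x$ has law $\tilde b$ given the data and $y$,
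$$\mathbb E[\mathcal J\mid y]=\mathbb E[\zeta\zeta^\top\mid y]+\sum_s\mathbb E[F(x,u^s)\mid y].$$

Let $\bar x$ be the point of $X$ nearest to $y$. The right side is at most $m(M_y+\varepsilon(y)I)$, where $M_y\in\mathcal M(\bar x)$ and
$$\varepsilon(y)=C\,\mathbb E[|x-\bar x|\mid y]+\mathbb E[|\zeta|^2\mid y]/m .$$
By (A1), $\mathbb E\,\varepsilon(y)\le C(\sigma+1/(m\sigma^2))\le Cm^{-1/3}$. Concavity of $\log\det$ and (1) now give
$$\mathbb E\log\det\mathcal J\le n\,\mathbb E\log(mD(\bar x))+Cm^{-1/3}.$$
Replacing $\bar x$ by $x$ costs a further $C\sigma$. ∎

We will repeatedly use two inequalities, valid for $\Omega\succ0$ and $M\succeq0$:
$$\det(\Omega+M)\ge\det\Omega\,\big(1+\operatorname{tr}(\Omega^{-1}M)\big),\qquad \operatorname{tr}(\Omega^{-1}M)\ge n\Big(\frac{\det M}{\det\Omega}\Big)^{1/n}.\tag{2}$$
Both follow by diagonalizing $\Omega^{-1/2}M\Omega^{-1/2}$.

**Theorem 1.** *Under (A1)–(A3), $\mathcal H_m^*=\mathcal H_m^\circ+o(1)$. The efficiency of Algorithm 1 is at least*

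1. *$k/n$ with rule (O), for $1\le k\le n$;*
2. *$k/((\sqrt n+\sqrt k)^2+1)$ with rule (P), for every $k\ge1$. This is at least $k/(5n)$ when $k\le n$.*

*Proof.* Let $\kappa$ be the claimed bound and $x$ the true state. Put $\Omega_t=\sum_{s\le t}F(x,u^s)$ and $\rho=m^{-2/5}\log m$. Lemma 6 in the appendix provides events $\mathcal G_t$, for $m_0\le t\le m$, on which $b_t$ is nearly Gaussian with covariance $\Omega_t^{-1}$. They hold simultaneously with probability at least $1-Cm^{-1/5}$.

*One trial.* Define
$$A(u)=\Omega_t^{-1/2}F(x,u)\Omega_t^{-1/2},\quad a_t=\max_u\operatorname{tr}A(u),\quad g_t=\operatorname{tr}A(u^{t+1}).$$
Lemma 1 gives $c\operatorname{tr}\Omega_t^{-1}\le a_t\le C/m_0$. Put $\delta_i=x^i-x^0$, $\xi_i=\Omega_t^{1/2}\delta_i$ and $W=\sum_i\xi_i\xi_i^\top$.

On $\mathcal G_t$, with conditional probability $1-o(1)$, the hypothesis and all samples lie within $2\rho$ of $x$. In that case, uniformly in $u$,
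$$\sum_i\varphi\big(|\mu(x^i,u)-\mu(x^0,u)|^2\big)=\operatorname{tr}(A(u)W)+O\Big(\rho\sum_i|\delta_i|^2\Big).$$
Also $\sum_i|\delta_i|^2\le\|W\|\operatorname{tr}\Omega_t^{-1}\le Ca_t\|W\|$. Lemma 2 therefore gives
$$g_t/a_t\ \ge\ \operatorname{tr}(A^*W)/(a_t\|W\|)-C\rho .$$

Under (P), the $\xi_i$ are within $o(1)$ in total variation of independent standard Gaussian vectors, and the first term lies in $[0,1]$. Under (O), $\xi_j=Qe_j$, where $Q=\Omega_t^{1/2}\Sigma_t^{1/2}$ satisfies $QQ^\top=I+o(1)$. Thus $\|W\|\le1+o(1)$ and $\mathbb EW=(k/n)QQ^\top$. In both cases, on $\mathcal G_t$,
$$\mathbb E[g_t/a_t\mid x,\text{ first }t\text{ trials}]\ge\kappa-o(1).\tag{3}$$

*Accumulation.* Put $r_t=(\det\Omega_t)^{1/n}/D(x)$. The second inequality of (2), applied to the maximizer in $\mathcal M(x)$, gives $a_t\ge n/r_t$. The first gives
$$r_{t+1}-r_t\ \ge\ \frac{r_t}{n}\log(1+g_t)\ \ge\ (1-C/m_0)\,\frac{g_t}{a_t}.$$
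Apply Azuma's inequality to the variables that equal $g_t/a_t$ on $\mathcal G_t$ and one elsewhere. By (3), with probability at least $1-Cm^{-1/5}$, all the $\mathcal G_t$ hold and $r_m\ge(\kappa-o(1))m$.

*Entropy.* On this event, the entropy of $b_m$ is at most
$$\tfrac12\log\det(2\pi e\Sigma_m)\le\frac n2\log\frac{2\pi e}{\kappa mD(x)}+o(1).$$
Elsewhere it is at most $\log\operatorname{vol}X$, which changes the expectation by $O(m^{-1/5}\log m)$. Hence
$$\mathcal H_m\le\mathcal H_m^\circ-\tfrac n2\log\kappa+o(1).$$
Together with Lemma 3, this proves both efficiency bounds. Rule (O) with $k=n$ has $\kappa=1$, which proves the formula for $\mathcal H^*_m$. ∎

Thus two states give efficiency at least $1/n$, and $n+1$ states are asymptotically optimal. The guarantee does not depend on the horizon or on the number of actions. It cannot be improved by choosing the samples or the separation objective differently.

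**Theorem 2.** *For the system of Section 3.3 and any prior satisfying (A1), every $k$-sample planner has efficiency at most $k/(\lambda n)$. Hence, for $k\le n$, the best efficiency that $k$-sample planners can guarantee on all systems satisfying (A1)–(A3) is exactly $k/n$.*

*Proof.* The planner uses only the actions $u_V$. Their Fisher matrices have trace $k$, so the system restricted to them has $D\le k/n$. Lemma 3 gives
$$\mathcal H_m\ge\frac n2\log\frac{2\pi e\,n}{km}-o(1).$$
Repeating $u_*$ yields an estimate whose error is $\mathcal N(0,I/(\lambda m))$. Therefore $\mathcal H_m^*\le\frac n2\log\frac{2\pi e}{\lambda m}$. Subtract, and let $\lambda\to1$. ∎

## 5 Arbitrary beliefs and tasks

The factor $n/k$ is not special to entropy or to nearly Gaussian beliefs. Suppose that $f_t$ and $h_t$ are linear in the state, with any continuous dependence on the action. Then $\mu(x,u)=J(u)x$ and $F=F(u)$. Assume observability: for each $x\ne0$, some plan has $J(u)x\neq0$. We make no assumption on the prior.

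**Theorem 3.** *For such a system, let $1\le k\le n$ and let $\pi$ be any policy using $m\ge2$ trials. There is a $k$-sample planner that uses at most*
$$\frac nk\,m+C\sqrt{m\log m}$$
*trials and outputs a record of actions and observations with exactly the law of the record of $\pi$, for every $x$. The constant $C$ depends only on the system.*

Any decision based on the record of $\pi$ can therefore be made equally well by the planner, for every prior and every loss. The planner calls $\pi$ as a subroutine, so the theorem concerns which plans must be executed, not how to compute $\pi$.

*Proof.* The planner stores a matrix $B$ and a vector $\psi$. It maintains the invariant that, given $x$ and the simulated record so far,
$$\psi\sim\mathcal N(Bx,B).$$
Its choices never depend on $\psi$ except through that record.

*Adding information.* Execute a plan $u$ and observe $z$. Add $J(u)^\top z$ to $\psi$ and $F(u)$ to $B$. The invariant is preserved.

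*Spending information.* Suppose that the next observation requested by $\pi$ has law $\mathcal N(Zx,I)$, with $Z^\top Z\prec B$. Report
$$\hat z=ZB^{-1}\psi+w,\qquad w\sim\mathcal N(0,I-ZB^{-1}Z^\top),$$
where $w$ is independent. Then $\hat z\sim\mathcal N(Zx,I)$ and $\operatorname{Cov}(\psi,\hat z)=Z^\top$. It follows that $\psi-Z^\top\hat z$ is independent of $\hat z$, with mean $(B-Z^\top Z)x$ and covariance $B-Z^\top Z$. Replace $(\psi,B)$ by $(\psi-Z^\top\hat z,\ B-Z^\top Z)$.

*Schedule.* Start from $B=0$ and $\psi=0$. While $B$ is singular, execute a plan that best separates $0$ from a nonzero vector in its kernel. After at most $n$ trials we have $B=B_0\succ0$. Choose $C_0$ with $F(u)\preceq C_0B_0$ for all $u$, and fix $0<\varepsilon\le1/2$.

Before each simulated trial, solve Problem 1 for each window, with $\varphi(s)=s$, hypothesis $0$ and samples $B^{-1/2}e_j$. If one of the $n$ solutions has $\operatorname{tr}(B^{-1}F(u))>\varepsilon k/n$, execute it and repeat. When this loop stops, Lemma 2 shows that $\operatorname{tr}(B^{-1}F(u))\le\varepsilon$ for every plan $u$.

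The matrices $Z^\top Z$ requested during one simulated trial sum to $F(u)\preceq\varepsilon B$ for some $u$. All its requests can therefore be served.

*Counting.* By (2), each execution in the loop raises $\log\det B$ by at least $\log(1+\varepsilon k/n)$. Each simulated trial lowers it by at most $-\log(1-\varepsilon)$. After $N$ executions, $B\preceq(1+C_0N)B_0$. At all times, therefore,
$$N\le(1+\varepsilon)\frac nk\Big(\frac m{1-\varepsilon}+\frac n\varepsilon\log(1+C_0N)\Big).$$
Take $\varepsilon=\min\{1/2,\sqrt{(\log m)/m}\}$. The inequality first gives $N\le Cm$, and then the stated bound. ∎

Simulating near-optimal policies for the system of Theorem 2 shows that the factor $n/k$ cannot be lowered.

## 6 Computational complexity

Theorem 2 leaves open whether a different kind of algorithm could gather more information for the same computational effort. We now show that it cannot, in a setting where the belief is exactly Gaussian.

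A *non-expansive switched linear system* has actions $\{0,1,2\}$ and
$$x_t=A_{t,u_t}x_{t-1},\qquad z_t=C_tx_t+v_t,$$
where all matrices are rational, $n\times n$, and of norm at most one. The matrices are listed explicitly, and the total description length is at most $n^{a}$. Here $a$ is a fixed, sufficiently large constant.

With prior $\mathcal N(0,I)$, the posterior after plans $u^1,\dots,u^m$ is Gaussian with inverse covariance $\Omega=I+\sum_sF(u^s)$. We call $(\det\Omega)^{1/n}$ its *precision*. It depends only on the actions executed, so feedback cannot increase its maximum.

**Problem 2.** Given such a system, choose $m=n^2$ plans to maximize the precision.

The *randomized exponential time hypothesis* (rETH) states that, for some $c_1>0$, no bounded-error randomized algorithm decides 3-SAT in time $2^{c_1N}$. By the sparsification lemma [16], $N$ may be taken to be the number of variables plus the number of clauses.

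Our reduction stores a truth assignment in a matrix of partial derivatives. That matrix vanishes for a satisfying assignment and has nearly full rank for every other one. The next lemma provides the required rank bound, with a failure probability small enough for a union bound over all assignments.

**Lemma 4.** *Let $R$ be a standard Gaussian $2d\times d$ matrix, with $d\ge9$ and $1\le s\le d$. The probability that $R$ has $s$ singular values at most $1/d$ is at most $d^{-sd/3}$.*

*Proof.* Put $S=R^\top R$. On this event, the $s$-th elementary symmetric function of the eigenvalues of $S^{-1}$ is at least $d^{2s}$. This function is the sum of the principal minors of order $s$, of which there are at most $d^s$. Some such minor is therefore at least $d^s$.

By Jacobi's identity, the reciprocal of the minor on an index set $K$ is $\det S/\det S_{K^cK^c}$. Gram–Schmidt orthogonalization expresses this as a product of independent $\chi^2$ variables with $d+1,\dots,d+s$ degrees of freedom. For $\ell=\lfloor d/2\rfloor$ and $\nu\ge d+1$,
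$$\mathbb E(\chi^2_\nu)^{-\ell}=\prod_{j=1}^{\ell}(\nu-2j)^{-1}\le1 .$$
Markov's inequality and a union bound over $K$ give probability at most $d^{s-s\ell}\le d^{-sd/3}$. ∎

**Lemma 5.** *Let $n=3d$ be large and $1\le s\le d/2$. Consider a 3-CNF formula for which the number $N$ of variables plus twice the number of clauses is at most $\frac14sd\log_2d$. In randomized polynomial time one can construct a non-expansive switched linear system that, with probability at least $0.9$, has the following properties.*

1. *If the formula is satisfiable, the optimum of Problem 2 is at least $n^2/4$.*
2. *From any plan with $\operatorname{tr}F(u)>2s-2+\frac1{16}$, a satisfying assignment can be extracted in polynomial time.*

*Proof.* *Encoding the formula.* Give each clause two new bits, and require the sum of its three literals to equal one plus the sum of those bits. This yields an integer affine map $w:\{0,1\}^N\to\mathbb Z^q$ whose zeros encode the satisfying assignments. Here $q\le N\le d^3$ and $|w_j|\le3$. In each $w_j$, the absolute values of the coefficients and the constant sum to at most $7$.

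Draw independent standard Gaussian $2d\times d$ matrices $\Gamma_1,\dots,\Gamma_q$. For $\alpha\in\{0,1\}^N$, write
$$R(\alpha)=\sum_jw_j(\alpha)\Gamma_j=G_0+\sum_{i=1}^N\alpha_iG_i .$$
If $w(\alpha)\ne0$, then $|w(\alpha)|\ge1$ and $R(\alpha)/|w(\alpha)|$ is standard Gaussian. Since $2^Nd^{-sd/3}\le d^{-sd/12}$, Lemma 4 applies to all such $\alpha$ simultaneously with probability $1-o(1)$. With probability $1-o(1)$, all entries of the $\Gamma_j$ also have magnitude at most $d$.

Round these entries toward zero to multiples of $d^{-6}$. The rounded matrices can be sampled in polynomial time with negligible error. Rounding changes each $R(\alpha)$ by at most $5d^{-2}$ in norm. With probability at least $0.9$, we thus have:

- $R(\alpha)=0$ when $w(\alpha)=0$;
- otherwise, at most $s-1$ singular values of $R(\alpha)$ are below $1/(2d)$;
- $\sum_{i=0}^N\|G_i\|\le d^6$.

*One pass.* Write the state as $(\theta,y)\in\mathbb R^d\times\mathbb R^{2d}$. Put $\varepsilon=d^{-18}$ and
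$$S_i=\begin{pmatrix}0&-G_i^\top\\G_i&0\end{pmatrix},\qquad O_i=\big(I+\tfrac\varepsilon2S_i\big)\big(I-\tfrac\varepsilon2S_i\big)^{-1}.$$
Each $O_i$ is rational and orthogonal, with
$$\|O_i-I\|\le\varepsilon\|G_i\|,\qquad \|O_i-I-\varepsilon S_i\|\le\varepsilon^2\|G_i\|^2/2 .$$

A *pass* first applies $O_0$. Then, for $i=1,\dots,N$, it applies $O_i$ if the action is $1$ and the identity otherwise. Finally it sets $y=0$. Let $\alpha$ record which of these $N$ actions equal $1$. By telescoping, the orthogonal product $O$ formed during the pass satisfies
$$\Big\|O-I-\varepsilon\Big(S_0+\sum_i\alpha_iS_i\Big)\Big\|\le\varepsilon^2d^{12}=\varepsilon d^{-6}.$$

Let $E$ and $E'$ be the upper left and lower left blocks of $O$. The pass sends $(\theta,0)$ to $(E\theta,0)$, and
$$E^\top E=I-E'^\top E',\qquad\|E'-\varepsilon R(\alpha)\|\le\varepsilon d^{-6}.$$
If $w(\alpha)=0$, then $E^\top E\succeq(1-\varepsilon^2d^{-12})I$. Otherwise, all but at most $s-1$ singular values of $E'$ are at least $\varepsilon/(4d)$. In that case, all but at most $s-1$ eigenvalues of $E^\top E$ are at most $1-\chi$, where $\chi=\varepsilon^2/(16d^2)$.

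*One trial.* The first action selects one of the three $d$-dimensional blocks of $x$, copies it into $\theta$, and sets $y=0$. There follow $L=16d^3/\varepsilon^2$ passes, so that $\chi L=d$. The sensor observes $\theta$ at the last step and has $C_t=0$ before that. All matrices have norm at most one, and the description has polynomial length.

If the formula is satisfiable, use the same zero of $w$ in every pass. The Fisher information on the selected block is then at least $(1-16d^{-9})I\succeq\frac34I$. Selecting each block in a third of the trials proves the first property.

Now suppose that no pass of a plan uses a zero of $w$. The passes may use different strings $\alpha$. In each pass, the product of the largest $2s-1$ squared singular values of $E$ is at most $(1-\chi)^s$. This product is submultiplicative, since it is the squared norm of an exterior power. Over the whole trial it is therefore at most $e^{-sd}$. Hence the $(2s-1)$-th largest squared singular value is at most $e^{-d/2}$, and
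$$\operatorname{tr}F(u)\le2s-2+de^{-d/2}\le2s-2+\tfrac1{16}.$$
A plan with larger trace must contain a zero of $w$, which we find by checking its passes. ∎

We can now state the main result.

**Theorem 4.** *Let $k=k(n)$ be a nondecreasing, polynomial-time computable integer function with $1\le k(n)\le n$ and $k(n+1)\le2k(n)$.*

1. *Approximate solutions of Problem 1 with $k$ samples yield, in deterministic time $n^{O(nk)}$, a solution of Problem 2 whose precision is at least $k/(2n)$ times the optimum.*
2. *Under rETH, there is a constant $c>0$, independent of $k$, such that no randomized algorithm achieves this guarantee with probability $2/3$ in time $n^{cnk}$.*

*Proof.* *Upper bound.* We may assume that $n$ is large. Start with $\Omega_0=I$. In round $t$, solve Problem 1 for every window, with $\varphi(s)=s$, hypothesis $0$ and samples $\Omega_t^{-1/2}e_j$, up to additive error $\eta=k/(100m)$. Keep the solution with the largest $g_t=\operatorname{tr}(\Omega_t^{-1}F(u))$, and add its Fisher matrix to $\Omega_t$.

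Each of these problems can be solved by dynamic programming. The samples start in the unit ball and remain there. Initially and after each step, round every coordinate toward zero to a multiple of $\zeta/\sqrt n$. Non-expansiveness keeps each trajectory within $(T+1)\zeta$ of its true value. The objective of every plan thus changes by at most $2kT(T+1)\zeta$. An inverse polynomial $\zeta$ suffices, and the $k$ rounded samples have $n^{O(nk)}$ joint states per step.

Let $\Omega^*$ be optimal for Problem 2. Put $r_t=(\det\Omega_t/\det\Omega^*)^{1/n}$ and $a_t=\max_u\operatorname{tr}(\Omega_t^{-1}F(u))$. By (2),
$$n/r_t\le\operatorname{tr}(\Omega_t^{-1}\Omega^*)\le n+ma_t .$$
Suppose that $r_m<k/(2n)$. Then $r_t<1/2$ throughout, and Lemma 2 gives
$$g_t\ge\frac kn a_t-\eta\ge\gamma_t:=0.99\,\frac km\,\frac{1-r_t}{r_t}.$$
By (2) again, $r_{t+1}\ge r_t(1+\gamma_t)^{1/n}$. Since $r_0\ge1/(1+mT)$, only $O(n\log n)=o(m)$ rounds can have $\gamma_t>0.01$. Every other round satisfies
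$$r_{t+1}-r_t\ge0.98\,\frac{k}{nm}\,(1-r_t).$$
Consequently $r_m\ge1-e^{-0.9k/n}>k/(2n)$, a contradiction.

*Lower bound.* Given a formula with parameter $N$ as in Lemma 5, choose the least $d$ such that
$$N\le\tfrac14sd\log_2d,\qquad\text{where } n=3d,\quad s=\lceil k(n)/16\rceil .$$
The regularity of $k$ gives $nk\log n=O(N)$, with an absolute implied constant. Construct the system of Lemma 5 and run the supposed algorithm on it.

If the formula is satisfiable, then with probability at least $0.6$ the construction succeeds and the output has precision at least
$$\frac k{2n}\cdot\frac{n^2}4=\frac{kn}8 .$$
Note that $2s-2+\frac1{16}\le(2k-1)/16$. If every output plan had trace at most this value, the precision would be at most
$$\frac{\operatorname{tr}\Omega}n\le1+\frac{n(2k-1)}{16}<\frac{kn}8\qquad(n>16).$$
Some output plan therefore yields a satisfying assignment, which we can verify. This decides 3-SAT with one-sided error in time $2^{O(cN)}+N^{O(1)}$. For small $c$, it contradicts rETH. ∎

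For a known initial state in the unit ball, the same dynamic program optimizes additive Lipschitz rewards to inverse polynomial accuracy in time $n^{O(n)}$. With $k=n$, Theorem 4 shows that under rETH a factor-two solution of the belief-space problem takes time $n^{\Theta(n^2)}$.

## 7 Discussion

Planning with a hypothesis and a few samples exchanges computation for execution time. In the repeated-trial model, a planning problem of dimension about $nk$ gives worst-case efficiency $k/n$. Two states guarantee efficiency $1/n$, and $n+1$ states guarantee asymptotic optimality. On non-expansive switched linear systems, and under rETH, no algorithm improves this exchange beyond the constant in the exponent. In that sense the approach of [17] is optimal, although it does not remove the quadratic dimension when near-optimal behavior is required.

The upper bounds have limits. They require every trial to start from the same state, so they do not cover irreversible actions such as pushing. They assume no process noise. For nonlinear systems they are asymptotic, use a pilot phase and an exact filter, and concern entropy only. We also do not know the exact worst-case efficiency of rule (P), although Theorems 1 and 2 determine it within a factor of five for $k\le n$. A finite-time version of Theorem 1, describing the phase in which the belief is still far from Gaussian, remains open.

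## Appendix

The following lemma is a Laplace approximation that holds uniformly over adaptively chosen plans. Recall that $\rho=m^{-2/5}\log m$ and $\Omega_t=\sum_{s\le t}F(x,u^s)$.

**Lemma 6.** *Assume (A1)–(A3) and run Algorithm 1. For $m_0\le t\le m$ there is an event $\mathcal G_t$, determined by $x$ and the first $t$ trials, such that all these events hold together with probability at least $1-Cm^{-1/5}$. On $\mathcal G_t$, with deterministic $o(1)$ terms that are uniform in $t$:*

1. *every maximizer $x^0$ of $b_t$, and all but $o(1)$ of the mass of $b_t$, lie within $\rho$ of $x$;*
2. *for $y\sim b_t$, the law of $\Omega_t^{1/2}(y-x^0)$ is within $o(1)$ of $\mathcal N(0,I)$ in total variation;*
3. *$\Omega_t^{1/2}\Sigma_t\Omega_t^{1/2}=I+o(1)$.*

*Proof.* Put $\Delta_s(y)=\mu(y,u^s)-\mu(x,u^s)$. All sums below are over $s\le t$. Let $\mathcal G_t$ be the event that

- (a) $p(x)\ge m^{-1/5}$;
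- (b) $\sum|v^s|\le Cm$ and $\big\|\sum v^s\cdot\partial_x^2\mu(x,u^s)\big\|\le\sqrt m\log m$;
- (c) $\sum\langle v^s,\Delta_s(y)\rangle\le\frac14\sum|\Delta_s(y)|^2+C\log m$ for all $y\in X$.

Condition (a) fails with probability at most $m^{-1/5}\operatorname{vol}X$. Condition (b) fails for some $t$ with probability $O(1/m)$, by Chebyshev's inequality and the Gaussian tail bound for martingales with bounded conditional variances.

For (c), fix $y$. The process $\exp\big(\frac12\sum\langle v^s,\Delta_s\rangle-\frac18\sum|\Delta_s|^2\big)$ is a martingale of mean one, so it ever exceeds $m^{n+1}$ with probability at most $m^{-n-1}$. Take a union bound over a $1/m$-net of $X$. Under (b), passing from the net to all of $X$ changes both sides of (c) by $O(1)$. This proves the probability bound.

Now work on $\mathcal G_t$, and write $\Omega=\Omega_t$. Lemma 1 gives $cm_0I\preceq\Omega\preceq CmI$. The belief is proportional to $p(y)e^{-\ell(y)}$, where
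$$\ell(y)=\tfrac12\sum|\Delta_s(y)|^2-\sum\langle v^s,\Delta_s(y)\rangle .$$
By (c) and Lemma 1,
$$\ell(y)\ge cm_0|y-x|^2-C\log m.\tag{4}$$

For $\delta=y-x$ with $|\delta|\le\rho$, Taylor expansion and (b) give
$$\ell(y)=\tfrac12\delta^\top\Omega\delta-\delta^\top S+O\big(m\rho^3+\rho^2\sqrt m\log m\big),\qquad S=\sum J(x,u^s)^\top v^s.\tag{5}$$
The error term is $o(1)$. On the same ball, $p(y)/p(x)=1+o(1)$, by (a) and the Lipschitz continuity of $\sqrt p$.

We next locate the center of this quadratic. Put $\alpha=|\Omega^{-1/2}S|$ and $\beta=\min\{\alpha,\rho\,\lambda_{\min}(\Omega)^{1/2}\}$. If $\alpha>0$, the point $\delta=\beta\Omega^{-1}S/\alpha$ lies in the ball, and the quadratic in (5) is at most $-\beta^2/2$ there. By (4), $\beta^2\le C\log m$. Since $\rho\,\lambda_{\min}(\Omega)^{1/2}\ge c\log m$, it follows for large $m$ that $\alpha=\beta\le C\sqrt{\log m}$.

Let $\gamma$ be the density of $\mathcal N(x+\Omega^{-1}S,\Omega^{-1})$. Its center lies in the ball. Outside the ball, its mass and second moments are smaller than any power of $1/m$.

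The unnormalized belief has mass at least $cm^{-1/5-n/2}$ inside the ball, by (5) and (a). Outside, it is supported on $X$ and is at most $Ce^{-c\log^2m}$, by (4). Thus $b_t=(1+o(1))\gamma$ uniformly on the ball. The exterior contributes $o(1)$ to the mass and to the second moments, even after scaling by $\Omega^{1/2}$. This proves the third claim and shows that $b_t$ is within $o(1)$ of $\gamma$ in total variation.

Finally, the unnormalized density at $x$ is $p(x)\ge m^{-1/5}$, which exceeds every exterior value. Each maximizer $x^0$ therefore lies in the ball and satisfies $\gamma(x^0)\ge(1-o(1))\max\gamma$. Hence $|\Omega^{1/2}(x^0-x-\Omega^{-1}S)|=o(1)$, which completes the first two claims. ∎
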